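# The least order of a stable smooth functional observer for discrete-time nonlinear systems cannot be computed within any sublinear factor

Claude

*Autonomous unpublished manuscript*

**Abstract— This work concerns the least order of a functional observer near an equilibrium of a discrete-time nonlinear system, when the observer may be any exponentially stable system of class C². We prove that, for some constant θ > 0, no algorithm can distinguish two kinds of observable multi-output quadratic systems with n states. Systems of the first kind have a global third-order observer with linear error dynamics and nonlinear output injection. For systems of the second kind, every stable C² observer has order at least θn, even locally. The least order therefore cannot be approximated within any factor o(n), and feasibility of any fixed order ν ≥ 3 is undecidable. If stability is not required, an undecidable gap remains between three and a constant multiple of √n.**

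## I. INTRODUCTION

A functional observer estimates one quantity of interest from the measured outputs of a process. Its attraction is that it may need far fewer states than an observer for the whole state vector. For an observable linear system, Luenberger showed that the observability index minus one is always enough [1]. Existence conditions for lower orders followed [2], and the minimum order with assignable eigenvalues is the subject of the recent work [3].

For nonlinear systems, Kravaris [4], Kravaris and Venkateswaran [5], and Venkateswaran, Wilhite and Kravaris [6] defined functional observers through an invariant manifold. Checkable necessary and sufficient conditions are given in [5], [6] for observers that are linear in their state and in the measurement. Later work treats functional observability [7] and functional detectability [8], and [8] names reduced-order design for general nonlinear systems as an open direction. The underlying question is raised in [6, Sec. III]. With n states and p outputs, a reduced-order state observer has order n − p. When can a nonlinear functional observer do better, and how can it be found?

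The present work shows that there is no general procedure for finding the attainable order, even roughly. Systems that need at most three observer states cannot be told apart from systems that need a fixed fraction of n. The lower bound imposes no normal form on the observer, and allows it to use its additional states in any C² manner.

Undecidability is known for other control problems [9]. The closest mathematical precedent is the theorem of Denef and Lipshitz on power series solutions of linear partial differential equations [10]. We borrow from Artin approximation theory the device of rewriting a functional equation with unknowns in separated variables [11], [12]. Rank bounds for smooth communication go back to Abelson [13], and the principle that a short message cannot help with many independent problems is familiar in communication complexity [14]. The new step is to make that principle work at a singular point, with a number of copies that does not depend on the length of the encoded computation.

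Section II defines the least order and Section III states the results. Section IV encodes a counter machine in a linear equation. Section V builds the system and its third-order observer, and Section VI proves the lower bound. A small example follows in Section VII.

## II. FUNCTIONAL OBSERVERS AND THEIR LEAST ORDER

We study systems

$$
x(k+1)=F(x(k)),\qquad y(k)=H(x(k)),\qquad z(k)=q(x(k)) \tag{2.1}
$$

with state $x\in\mathbb R^n$, measurement $y\in\mathbb R^p$ and scalar target $z$. The maps $F,H,q$ vanish at the origin. The following is the local form of the definition in [6].

**Definition 1:** Let $\varphi,\omega$ be of class $C^2$ near the origin and vanish there. The system

$$
\hat\xi(k+1)=\varphi(\hat\xi(k),y(k)),\qquad \hat z(k)=\omega(\hat\xi(k),y(k)),\qquad \hat\xi\in\mathbb R^\nu \tag{2.2}
$$

is a *functional observer of order* $\nu\ge1$ if a $C^1$ map $T$ with $T(0)=0$ satisfies, near $x=0$,

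$$
T(F(x))=\varphi(T(x),H(x)),\qquad q(x)=\omega(T(x),H(x)). \tag{2.3}
$$

It is *stable* if all eigenvalues of $A=\partial_\xi\varphi(0,0)$ lie in the open unit disc. The least order of a stable functional observer is denoted by $\nu^*$.

Let $\mathcal Q$ be the class of systems (2.1) with the following properties:

- $F$ is a quadratic polynomial map with rational coefficients and a polynomial inverse.
- $y$ consists of $p$ distinct state variables, and $z$ is a state variable.
- The linearization at the origin is observable.
- A copy of the equations of the unmeasured variables, driven by $y$, is a stable observer and recovers the state in finitely many steps.

In particular, $\nu^*\le n-p$ throughout $\mathcal Q$.

**Remark 2.1:** Our main examples satisfy $F^5=\mathrm{id}$. For them, (2.3) is no restriction on a stable estimator. Suppose that (2.2) has a stable matrix $A$ and that $\hat z(k)-z(k)\to0$ for all small initial states. By the implicit function theorem, the five-step map of (2.2) along the orbit of $x$ has a unique small fixed point $T(x)$, of class $C^2$. Uniqueness gives the first identity in (2.3). Starting from $T(x)$, the error is periodic and tends to zero, which gives the second.

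## III. LIMITS TO THE DESIGN OF LOWER ORDER FUNCTIONAL OBSERVERS

Below, *entire* means real on real arguments and given by a power series that converges everywhere.

**Proposition 1 (main result):** *There are a constant $\theta>0$, a recursively enumerable but undecidable set $\mathcal S\subset\mathbb N$, and an algorithm with the following property. From positive integers $m,N$ it produces a system $\Sigma(m,N)\in\mathcal Q$ with $F^5=\mathrm{id}$, whose dimensions $n,p$ depend only on $N$, such that:*

*(i) If $m\notin\mathcal S$, there are entire functions $\beta_0,\dots,\beta_3$ for which*

$$
\hat\xi(k+1)=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix}\hat\xi(k)+\begin{bmatrix}\beta_0(y(k))\\ \beta_1(y(k))\\ \beta_2(y(k))\end{bmatrix},\qquad \hat z(k)=\hat\xi_3(k)+\beta_3(y(k)) \tag{3.1}
$$

*is a stable functional observer. It gives $\hat z(k)=z(k)$ for all $k\ge3$ and all initial states.*

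*(ii) If $m\in\mathcal S$, every stable functional observer has order at least $N/12\ge\theta n$.*

There is also a version that does not use stability.

**Proposition 2:** *With the same set $\mathcal S$, an algorithm produces from positive integers $m,r$ a system in $\mathcal Q$ of dimension $n=O(r^2)$, with $n,p$ independent of $m$. If $m\notin\mathcal S$, conclusion (i) holds. If $m\in\mathcal S$, every functional observer, stable or not, has order at least $r$.*

Both propositions are proved in Sections IV–VI.

**Corollary:**

*(a) For each fixed $\nu\ge3$, it is undecidable whether a system in $\mathcal Q$ has a stable functional observer of order at most $\nu$, already for suitable fixed $n,p$. The same holds with stability omitted.*

*(b) No algorithm returns, for all systems in $\mathcal Q$ of sufficiently large dimension, an integer $\hat\nu$ with*

$$
\nu^*\le\hat\nu<\tfrac13\,\theta n\,\nu^* .
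$$

*(c) If ZFC set theory is consistent, there is an $m$ such that every $\Sigma(m,N)$ has an observer (3.1), while for no $N$ does ZFC prove that $\nu^*<N/12$.*

**Proof:** For (a), take $N=12\nu+1$ in Proposition 1, or $r=\nu+1$ in Proposition 2. A decision procedure would decide $\mathcal S$.

For (b), fix a large $N$. The algorithm would return $\hat\nu<\theta n\le N/12$ when $m\notin\mathcal S$, and $\hat\nu\ge N/12$ otherwise.

For (c), the positive integers $m$ for which ZFC proves the inequality for some $N$ form a recursively enumerable set. The proof of (ii) can be carried out in ZFC, and every true statement $m\in\mathcal S$ is provable. By consistency, this set is disjoint from $\mathcal S$. It cannot contain every positive integer outside $\mathcal S$, since $\mathcal S$ would then be decidable. ∎

The answer $\hat\nu=n-p$ is always within a factor $n$ of $\nu^*$ on $\mathcal Q$. Part (b) is therefore optimal up to the constant.

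**Remark 3.1:** Part (a) holds for every subclass of the observers in Definition 1 that contains (3.1). Examples are global observers, analytic observers, and the $C^2$ observers with nonlinear output injection and nonlinear output map proposed in [6, Remark 4.1]. There is no conflict with the criterion of [6], which concerns injection terms that are linear in $y$.

## IV. A LINEAR EQUATION WITH SEPARATED UNKNOWNS

A counter machine has counters $\gamma=(\gamma_1,\dots,\gamma_\ell)\in\mathbb N^\ell$ and instructions $1,\dots,J$, each of one of two types:

- *Increment:* add one to $\gamma_i$ and go to $j'$.
- *Test:* if $\gamma_i=0$, go to $j'$; otherwise subtract one from $\gamma_i$ and go to $j''$.

Let $(j_k,\gamma(k))$, $k\ge0$, be the run from $j_0=1$, $\gamma(0)=0$. Single out an instruction $P$ and put

$$
\mathcal S=\{\gamma_1(k): j_k=P\}.
$$

Counter machines simulate Turing machines [15], so every recursively enumerable set arises in this way. The construction below applies to any machine.

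Introduce the variables

$$
v=(s,h,\tau,t_1,\dots,t_\ell),
$$

and let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^\ell$. The unknown functions of $v$ are $b_0,b_1,\dots,b_J$, together with one function $b'_j$ for each test instruction $j$. We suppress the arguments $s,h$.

An increment instruction $j$ on counter $i$ *contributes* $t_i\,b_j(\tau,t-h\mathbf 1_i)$ to $j'$. A test instruction $j$ on counter $i$ contributes $b_j(\tau,t)|_{t_i=0}$ to $j'$ and $b'_j(\tau,t)$ to $j''$. Write $C_j(\tau,t)$ for the sum of all contributions to $j$. For an integer $m\ge1$, consider

$$
b_j(\tau,t)-\tau(\tau-h)\,C_j(\tau/2,t)=\delta_{j1}\,s\qquad(1\le j\le J), \tag{4.1}
$$

$$
(t_i+h)\,b'_j(\tau,t)=b_j(\tau,t+h\mathbf 1_i)-b_j(\tau,t)|_{t_i=0}\qquad(j\text{ tests counter }i), \tag{4.2}
$$

$$
(t_1-mh)\,b_0(\tau,t)-t_1\,b_0(\tau,t-h\mathbf 1_1)=h\,b_P(\tau,t). \tag{4.3}
$$

The first two equations will generate the run. The third will say that $m\notin\mathcal S$.

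Every term containing an unknown has the form $\pi(v)\,b_\mu(\Lambda v)$. Here $b_\mu$ is one of the unknowns, $\Lambda$ is a rational linear map fixing $s$ and $h$, and $\pi$ is, up to sign, a product of at most three linear forms in $(h,\tau,t)$.

Let $u$ be a second copy of the variables $v$, and regard the $b_\mu$ as functions of $u$. For each pair $(\mu,\Lambda)$ that occurs, including those with $\Lambda=I$, replace $b_\mu(\Lambda v)$ by a new unknown $c_{\mu\Lambda}(v)$ and add the equation

$$
c_{\mu\Lambda}(v)-b_\mu(u)=f_{\mu\Lambda}(u,v)\,(\Lambda v-u), \tag{4.4}
$$

where $f_{\mu\Lambda}$ is an unknown row vector. Next lower all coefficients to degree at most one. To do so, replace a term $l_1l_2l_3c$ by $l_1f''$, with new unknowns satisfying $f'=l_3c$ and $f''=l_2f'$, and treat two factors likewise.

Collect the $b_\mu$ in a row $b$, the $c_{\mu\Lambda}$ in a row $c$, and the remaining unknowns in a row $f$. Listing (4.1) for $j=1$ first, we obtain

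$$
d\,M(u,v)=s\,g,\qquad d=\big(b(u),\,c(v),\,f(u,v)\big),\qquad g=(1,0,\dots,0). \tag{4.5}
$$

Here $s$ is the first coordinate of $v$. The matrix $M$ is affine in $(u,v)$, has rational coefficients, and is computable from $m$. Its size does not depend on $m$.

**Lemma 1:** *If $m\notin\mathcal S$, then (4.5) has an entire solution.*

**Proof:** Define

$$
(t)_\gamma=\prod_{i=1}^{\ell}\prod_{a=0}^{\gamma_i-1}(t_i-ah),\qquad E_k(\tau)=\prod_{a=0}^{k-1}2^{-a}\tau\,(2^{-a}\tau-h),
$$

and, with $i$ the counter tested by $j$ in the second formula,

$$
B_j=\sum_{k:\,j_k=j}E_k(\tau)\,(t)_{\gamma(k)},\qquad B'_j=\sum_{k:\,j_k=j,\ \gamma_i(k)>0}E_k(\tau)\,(t)_{\gamma(k)-\mathbf 1_i}. \tag{4.6}
$$

The counters at step $k$ have sum at most $k$. On the complex polydisc of radius $\rho\ge1$, the $k$-th term of either series is therefore bounded by

$$
(2\rho^2)^k\,2^{-k(k-1)/2}\,\rho^k\,k!\,.
$$

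These bounds are summable, so the series are entire.

We have $E_{k+1}(\tau)=\tau(\tau-h)E_k(\tau/2)$ and $t_i\,(t-h\mathbf 1_i)_\gamma=(t)_{\gamma+\mathbf 1_i}$. If $\gamma_i=0$, then $(t)_\gamma$ does not involve $t_i$. If $\gamma_i>0$, it vanishes at $t_i=0$, and $(t+h\mathbf 1_i)_\gamma=(t_i+h)(t)_{\gamma-\mathbf 1_i}$. Hence $b_j=sB_j$ and $b'_j=sB'_j$ satisfy (4.2), and

$$
C_j=s\sum_{k:\,j_{k+1}=j}E_k(\tau)\,(t)_{\gamma(k+1)} .
$$

This gives (4.1). So far $m$ has played no role.

For (4.3), use

$$
(t_1-mh)\,(t)_\gamma-t_1\,(t-h\mathbf 1_1)_\gamma=h(\gamma_1-m)\,(t)_\gamma . \tag{4.7}
$$

If $m\notin\mathcal S$, the denominators in

$$
b_0=s\sum_{k:\,j_k=P}\frac{E_k(\tau)\,(t)_{\gamma(k)}}{\gamma_1(k)-m}
$$

are nonzero integers. Thus $b_0$ is entire and solves (4.3). Finally, take

$$
c_{\mu\Lambda}(v)=b_\mu(\Lambda v),\qquad f_{\mu\Lambda}(u,v)=\int_0^1\nabla b_\mu\big(u+\sigma(\Lambda v-u)\big)\,d\sigma ,
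$$

and define the auxiliary unknowns by their equations. ∎

A nonlinear observer will not supply a solution of (4.5). It will supply only a multivalued substitute, which we must also exclude.

**Definition 2:** Let $U,V$ range over Euclidean spaces. Let $u$ be a block of coordinates of $U$, and $v$ a block of coordinates of $V$. Let $Z$ be a set of pairs $(U,V)$ containing a point $o$ at which $u=v=0$.

The set $Z$ is *flexible* at $o$ if, for each neighborhood $O$ of $o$, there are a neighborhood $O'$ of $o$ and $\delta>0$ such that every point of $Z\cap O'$ can be replaced

- by a point of $Z\cap O$ with the same $U$ and any prescribed $v$ with $|v|<\delta$, and
- by a point of $Z\cap O$ with the same $V$ and any prescribed $u$ with $|u|<\delta$.

A *relaxed solution* of (4.5) is a row function $d=(b,c,f)$ on a flexible set such that $b$ depends only on $U$, $c$ depends only on $V$, and $dM(u,v)-sg$ is constant. No continuity is assumed.

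**Lemma 2:** *If $m\in\mathcal S$, then (4.5) has no relaxed solution.*

**Proof:** Suppose that one exists. Equations (4.4) hold on $Z$ up to additive constants. After the auxiliary unknowns are eliminated, (4.1)–(4.3), written in the $c_{\mu\Lambda}$, hold up to additive polynomials in the coordinates $(h,\tau,t)$ of $v$. None of these added terms involves $s$.

For $a\in\mathbb R^{\ell+1}$, write $[s,h,a]=(s,h,ha)$. Each $\Lambda$ maps $[s,h,a]$ to $[s,h,\Lambda a]$, where $a\mapsto\Lambda a$ denotes the induced affine map.

Let $\Phi$ be a function of $h>0$. Say that $b_\mu$ *has value $\Phi$ at $a$* if there is a function $\psi$ such that

$$
b_\mu=s\,\Phi(h)+\psi(h)
$$

at **every** point of $Z$ sufficiently near $o$ with $u=[s,h,a]$ and $h>0$. Define values of $c_{\mu\Lambda}$ in the same way, using $v=[s,h,a]$. Three rules apply.

*Transfer: $b_\mu$ has value $\Phi$ at $\Lambda a$ if and only if $c_{\mu\Lambda}$ has value $\Phi$ at $a$.* Given a point near $o$ with $v=[s,h,a]$, keep $V$ and change $U$ so that $u=\Lambda v$. Flexibility lets us do this inside any prescribed neighborhood of $o$. The number $c_{\mu\Lambda}$ is unchanged, and by (4.4) it equals $b_\mu$ at the new point plus a fixed constant. Conversely, given a point with $u=[s,h,\Lambda a]$, keep $U$ and change $V$ so that $v=[s,h,a]$.

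*Solving.* Evaluate one of (4.1)–(4.3) at $v=[s,h,a]$. Each coefficient is a constant times a power of $h$; discard the terms whose constant is zero. If all remaining unknowns but one have values, then the last has the value obtained by solving the equation with $s=1$. The added polynomial affects only $\psi$.

*Consistency.* If all remaining unknowns have values, these values satisfy the equation with $s=1$ for all small $h>0$. Indeed, flexibility supplies points near $o$ with $v=[s,h,a]$ for all small $(s,h)$, and we compare two values of $s$.

We claim that $b_j$ $(j\ge1)$ and $b'_j$ have the values $B_j(2^kh,h\gamma)$ and $B'_j(2^kh,h\gamma)$ at $a=(2^k,\gamma)$, for all $k\ge0$ and $\gamma\in\mathbb N^\ell$. The proof is by induction on $k$, using transfer and solving.

For $k=0$, the factor $\tau(\tau-h)$ vanishes, so (4.1) determines $b_j$. For $k>0$, it determines $b_j$ from values at level $k-1$. An argument with a negative counter occurs only with the coefficient $t_i=0$. At every level, (4.2) then determines $b'_j$, because $t_i+h>0$. The series (4.6) obey the same recursion, which proves the claim. Each value uses finitely many earlier values, so only finitely many neighborhoods are intersected.

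Now choose $K$ with $j_K=P$ and $\gamma_1(K)=m$. Consider the points

$$
a_i=\big(2^K,\,i,\,\gamma_2(K),\dots,\gamma_\ell(K)\big),\qquad i=0,\dots,m,
$$

and let $W_i$ be the value of $b_P$ at $a_i$ just found. Equation (4.3) becomes

$$
(i-m)\,\Phi_i-i\,\Phi_{i-1}=W_i . \tag{4.8}
$$

For $i=0,\dots,m-1$, it successively gives $b_0$ a value $\Phi_i$ at $a_i$. For $i=m$, it contains no new unknown and holds by consistency.

Fix a small $h>0$, and let $G$ be the polynomial of degree less than $m$ with $G(ih)=\Phi_i$ for $i<m$. By (4.8), the polynomial

$$
h^{-1}\big[(t_1-mh)G(t_1)-t_1G(t_1-h)\big]
$$

takes the values $W_0,\dots,W_m$ at $0,h,\dots,mh$. By (4.7), its degree is less than $m$. The $m$-th divided difference of these values is therefore zero.

On the other hand, $E_k(2^Kh)$ is positive for $k\le K$ and zero for $k>K$. In (4.6), the terms with $\gamma_1(k)>m$ vanish at all these nodes, and those with $\gamma_1(k)<m$ have degree less than $m$ in $t_1$. The divided difference thus equals

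$$
\sum_{k\le K:\ j_k=P,\ \gamma_1(k)=m}E_k(2^Kh)\prod_{i=2}^{\ell}\ \prod_{a=0}^{\gamma_i(k)-1}\big(\gamma_i(K)-a\big)h .
$$

Every term is nonnegative, and the term $k=K$ is positive. This is a contradiction. ∎

## V. THE SYSTEM AND ITS THIRD-ORDER OBSERVER

Take $N$ copies of the variables $(u,v,w,e)$, indexed by $\alpha=1,\dots,N$. The column $w^\alpha$ has one entry for each row of $M$ and is split, like $d$, into $(w_b^\alpha,w_c^\alpha,w_f^\alpha)$. The column $e^\alpha$ has one entry for each column of $M$. Let $n_0$ be the number of variables in one copy, and let $s^\alpha$ be the first coordinate of $v^\alpha$. Write $U,V,w,e$ for the lists of all copies. Give each copy a nonzero rational *rate* $\lambda_\alpha$.

The state consists of five blocks, numbered $0,\dots,4$. Each has coordinates $(U,V,w,e,\zeta)$ with $\zeta$ scalar, so that

$$
n=5(n_0N+1).
$$

The map $F$ moves the contents of each block to the next, cyclically, with these changes:

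- From block 2 to block 3,
$$
w^\alpha\mapsto w^\alpha+M(u^\alpha,v^\alpha)\,e^\alpha,\qquad \zeta\mapsto\zeta+\sum_\alpha s^\alpha\,g\,e^\alpha . \tag{5.1}
$$
- From block 3 to block 4, the same terms are subtracted.
- From block 4 to block 0, $(w^\alpha,e^\alpha)$ is multiplied by $\lambda_\alpha$.

The target $z$ is the coordinate $\zeta$ of block 3. The measured variables are:

| Block | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Measured | $U,\ w_b,\ \zeta$ | $V,\ w_c$ | $U,\ V,\ w_f$ | $U,\ V,\ w$ | $e$ |

**Lemma 3:** *This system belongs to $\mathcal Q$, and $F^5=\mathrm{id}$ if all rates equal one. If $m\notin\mathcal S$, conclusion (i) of Proposition 1 holds for any choice of rates.*

**Proof:** Each transition is a polynomial automorphism of degree at most two, and the two nonlinear transitions cancel. This gives the assertions about $F$.

Run a copy of the equations of the unmeasured variables, inserting the measured ones. Each coordinate of $U,V,e$ is only shifted and scaled, and is measured at least once per cycle. Its estimate is exact after five steps. From then on, the errors in $w$ and $\zeta$ are only shifted and scaled, and they are erased in blocks 3 and 0. The whole estimate is exact after ten steps. In particular, this observer has $A^{10}=0$. The same argument applies to the linearized system, which is observable because its transition matrix is invertible.

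Now let $m\notin\mathcal S$, and take $d=(b,c,f)$ from Lemma 1. If block 0 contains $(U,V,w,e,\zeta)$ at time $k$, then (4.5) gives

$$
\begin{aligned}
z(k+3)&=\zeta+\sum_\alpha s^\alpha g\,e^\alpha\\
&=\Big[\zeta-\sum_\alpha b(u^\alpha)w_b^\alpha\Big]+\Big[-\sum_\alpha c(v^\alpha)w_c^\alpha\Big]+\Big[-\sum_\alpha f(u^\alpha,v^\alpha)w_f^\alpha\Big]\\
&\qquad+\Big[\sum_\alpha d(u^\alpha,v^\alpha)\big(w^\alpha+M(u^\alpha,v^\alpha)e^\alpha\big)\Big].
\end{aligned}
$$

By the table, the four brackets are entire functions $\beta_0(y(k)),\dots,\beta_3(y(k+3))$. Hence (3.1) is exact from the third step on. Conditions (2.3) hold globally with

$$
T_i=\sum_{a=0}^{i-1}\beta_a\circ H\circ F^{\,a-i},\qquad i=1,2,3 .
$$

The state matrix of (3.1) is nilpotent, so the observer is stable. ∎

## VI. A LOWER BOUND FOR NONLINEAR FUNCTIONAL OBSERVERS

An observer with spare states can store information about $U$ and $V$, and use it while they are not being measured. The next lemma finds a copy whose variables can be changed without changing that information. The map in the lemma may be arbitrarily singular at the origin.

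**Lemma 4:** *Let $R(U,V)$ be a $C^1$ map from an open neighborhood of the origin to $\mathbb R^D$, where $U=(u^1,\dots,u^N)$ and $V=(v^1,\dots,v^N)$. If $N>2D$, then $R$ is constant on a set that is flexible with respect to some pair $(u^\alpha,v^\alpha)$.*

**Proof:** Let $X_\alpha$ be the part of the domain where all copies with index greater than $\alpha$ vanish. Put

$$
\rho_\alpha=\max_{X_\alpha}\left(\operatorname{rank}\frac{\partial R}{\partial(u^1,\dots,u^\alpha)}+\operatorname{rank}\frac{\partial R}{\partial(v^1,\dots,v^\alpha)}\right).
$$

Then $0=\rho_0\le\rho_1\le\dots\le\rho_N\le2D$, so $\rho_{\alpha-1}=\rho_\alpha$ for some $\alpha$. Choose $o\in X_{\alpha-1}$ attaining $\rho_{\alpha-1}$, and let $r_U,r_V$ be the two ranks there. Note that $u^\alpha=v^\alpha=0$ at $o$.

From now on work in $X_\alpha$. Near $o$, the ranks of $\partial R/\partial U$ and $\partial R/\partial V$ are at least $r_U$ and $r_V$, by lower semicontinuity. Their sum is at most $\rho_\alpha=r_U+r_V$. Both ranks are therefore constant near $o$.

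Choose $r_V$ components $R'$ of $R$, and $r_V$ coordinates $V'$ from $v^1,\dots,v^{\alpha-1}$, such that $\partial R'/\partial V'$ is invertible at $o$. These lists are empty if $r_V=0$. Let $V''$ be the remaining coordinates of $V$; they include $v^\alpha$. Then $(U,R',V'')$ is a $C^1$ coordinate system near $o$. In these coordinates $\partial R/\partial V''=0$, since otherwise $\partial R/\partial V$ would have rank greater than $r_V$.

On every small coordinate box about $o$, we may therefore change $v^\alpha$ freely while keeping $U$ and $R$ fixed. The same argument with $U$ and $V$ exchanged lets us change $u^\alpha$ while keeping $V$ and $R$ fixed. Thus $Z=X_\alpha\cap R^{-1}(R(o))$ is flexible at $o$. ∎

**Proposition 3:** *Let $m\in\mathcal S$, and let (2.2) be a functional observer of order $\nu$ for the system of Section V. If $\lambda$ is not an eigenvalue of $A^5$, then at most $12\nu$ copies have rate $\lambda$.*

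**Proof:** Set all copies with other rates to zero; they remain zero under $F$. Let $U,V,w,e$ now denote the remaining copies.

For small $(U,V)$, let $x_0$ be the state with $(U,V,0,0,0)$ in block 0 and zero in the other blocks. The orbit $x_k=F^k(x_0)$ satisfies $x_5=x_0$. Put

$$
\xi_k=T(x_k),\quad y_k=H(x_k),\quad A_k=\partial_\xi\varphi(\xi_k,y_k),\quad G_k=\partial_y\varphi(\xi_k,y_k).
$$

These are $C^1$ functions of $(U,V)$. By the table, $y_0$ depends only on $U$, $y_1$ depends only on $V$, and $y_4=0$.

Perturb block 0 of $x_0$ in the direction $(w,e)$. The possibly nonzero entries of the output variations $\delta y_0,\dots,\delta y_4$ are, respectively,

$$
w_b,\qquad w_c,\qquad w_f,\qquad \big(w^\alpha+M(u^\alpha,v^\alpha)e^\alpha\big)_\alpha,\qquad e .
$$

After five steps the perturbation has been multiplied by $\lambda$. Differentiating the first identity in (2.3) therefore gives

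$$
\delta\xi_{k+1}=A_k\,\delta\xi_k+G_k\,\delta y_k\quad(0\le k\le4),\qquad \delta\xi_5=\lambda\,\delta\xi_0 . \tag{6.1}
$$

The matrix $\lambda I-A_4A_3A_2A_1A_0$ equals $\lambda I-A^5$ at the origin, so it is invertible nearby. We can solve (6.1) for $\delta\xi_0$, and hence for $\delta\xi_3$, in terms of the vectors $G_k\delta y_k$. The second identity in (2.3), differentiated at $x_3$, then gives

$$
\sum_\alpha s^\alpha g\,e^\alpha=\sum_{k=0}^{4}L_kG_k\,\delta y_k+\partial_y\omega(\xi_3,y_3)\,\delta y_3 , \tag{6.2}
$$

where each $L_k(U,V)$ is a $C^1$ row vector of length $\nu$.

Write the right-hand side as

$$
\sum_\alpha\Big[d^\alpha\big(w^\alpha+M(u^\alpha,v^\alpha)e^\alpha\big)-b^\alpha w_b^\alpha-c^\alpha w_c^\alpha-f^\alpha w_f^\alpha-\kappa^\alpha e^\alpha\Big].
$$

Here $d^\alpha$ collects the coefficients of $\delta y_3$. The rows $b^\alpha,c^\alpha,f^\alpha,\kappa^\alpha$ are subvectors of $-L_0G_0$, $-L_1G_1$, $-L_2G_2$ and $-L_4G_4$, respectively. Comparing the coefficients of $w^\alpha$ and $e^\alpha$ in (6.2) yields

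$$
d^\alpha=(b^\alpha,c^\alpha,f^\alpha),\qquad d^\alpha M(u^\alpha,v^\alpha)-s^\alpha g=\kappa^\alpha . \tag{6.3}
$$

Now consider the $C^1$ map

$$
R=(\xi_0,L_0,\ \xi_1,L_1,\ \xi_4,L_4)\in\mathbb R^{6\nu}.
$$

On a level set of $R$, the row $L_0G_0=L_0\,\partial_y\varphi(\xi_0,y_0)$ depends only on $U$. Likewise $L_1G_1$ depends only on $V$, and $L_4G_4$ is constant. Thus, for every $\alpha$, the row $b^\alpha$ depends only on $U$, the row $c^\alpha$ depends only on $V$, and $\kappa^\alpha$ is constant there.

If more than $12\nu$ copies had rate $\lambda$, Lemma 4 would give a set, flexible for some copy $\alpha$, on which $R$ is constant. By (6.3), $d^\alpha$ would be a relaxed solution of (4.5) on that set. This contradicts Lemma 2. ∎

**Proof of Proposition 1:** Fix a machine whose set $\mathcal S$ is undecidable. Let $\Sigma(m,N)$ be the system of Section V with all rates equal to one. Lemma 3 gives membership in $\mathcal Q$, the identity $F^5=\mathrm{id}$, and part (i). For a stable observer, 1 is not an eigenvalue of $A^5$, so Proposition 3 gives $\nu\ge N/12$ when $m\in\mathcal S$. Since $n\le5(n_0+1)N$, we may take $\theta=1/(60(n_0+1))$. ∎

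**Proof of Proposition 2:** Use $12r$ copies at each of the rates $1,\tfrac12,\dots,\tfrac1r$, so that $n=60n_0r^2+5$. Lemma 3 again applies. Suppose that $m\in\mathcal S$ and that an observer has order $\nu<r$. One of the $r$ rates is not an eigenvalue of $A^5$. Proposition 3 gives $12r\le12\nu$, a contradiction. ∎

## VII. CASE STUDY

The obstruction can be seen by hand in a small machine. Take one counter and two instructions, each of which increments the counter and passes to the other. With $P=1$, the set $\mathcal S$ consists of the even numbers. Equations (4.1) and (4.3) read

$$
\begin{aligned}
b_1(\tau,t)&=s+\tau(\tau-h)\,t\,b_2(\tau/2,t-h),\\
b_2(\tau,t)&=\tau(\tau-h)\,t\,b_1(\tau/2,t-h),\\
h\,b_1(\tau,t)&=(t-mh)\,b_0(\tau,t)-t\,b_0(\tau,t-h).
\end{aligned} \tag{7.1}
$$

For $m=1$, the last equation has the entire solution

$$
b_0=s\sum_{k\ \mathrm{even}}\frac{E_k(\tau)\,(t)_k}{k-1}.
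$$

The system of Section V with unit rates then has a third-order observer for every $N$.

For $m=2$, we have $B_1(4h,t)=1+24h^4\,t(t-h)$, and (4.8) becomes

$$
-2\Phi_0=1,\qquad -\Phi_1-\Phi_0=1,\qquad -2\Phi_1=1+48h^6 .
$$

The first two equations give $\Phi_0=\Phi_1=-\tfrac12$, and the third fails. This sixth-order discrepancy forces every stable observer to have at least $N/12$ states. For the machine of Proposition 1, there is no computable bound on how late such a discrepancy first appears.

## VIII. CONCLUSIONS

For observable multi-output quadratic systems in discrete time, the least order of a stable $C^2$ functional observer at an equilibrium cannot be computed within any factor $o(n)$. On the class $\mathcal Q$, no design algorithm can improve on the worst-case guarantee of the reduced-order state observer by more than a constant factor. A decidable criterion for feasibility of a given order, such as that of [6], must restrict either the plant or the observer.

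The constant $\theta$ is small and has not been optimized. The argument does not settle orders one and two, the exact threshold $n-p-1$, single-output systems, observers of regularity below $C^2$, or continuous time.

## REFERENCES

1. Luenberger, D., *Observers for multivariable systems.* IEEE Transactions on Automatic Control, 1966. **11**: p. 190–197.
2. Darouach, M., *Existence and design of functional observers for linear systems.* IEEE Transactions on Automatic Control, 2000. **45**: p. 940–943.
3. Fernando, T., *Complete characterization of minimum-order functional observers from Darouach to Luenberger.* arXiv:2609.37992.
4. Kravaris, C., *Functional observers for nonlinear systems.* IFAC-PapersOnLine, 2016. **49**(18): p. 505–510.
5. Kravaris, C. and S. Venkateswaran, *Functional observers with linear error dynamics for nonlinear systems.* arXiv:2101.11148.
6. Venkateswaran, S., B.A. Wilhite and C. Kravaris, *Functional observers with linear error dynamics for discrete-time nonlinear systems.* arXiv:2106.02185.
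7. Kravaris, C., *On functional observability of nonlinear systems and the design of functional observers with assignable error dynamics.* arXiv:2501.00167.
8. Muntwiler, S., J. Köhler and M.N. Zeilinger, *Nonlinear functional estimation: functional detectability and full information estimation.* arXiv:2312.13859.
9. Blondel, V.D. and J.N. Tsitsiklis, *A survey of computational complexity results in systems and control.* Automatica, 2000. **36**: p. 1249–1274.
10. Denef, J. and L. Lipshitz, *Power series solutions of algebraic differential equations.* Mathematische Annalen, 1984. **267**: p. 213–238.
11. Becker, J., *A counterexample to Artin approximation with respect to subrings.* Mathematische Annalen, 1977. **230**: p. 195–196.
12. Popescu, D. and G. Rond, *Remarks on Artin approximation with constraints.* arXiv:1707.08346.
13. Abelson, H., *Lower bounds on information transfer in distributed computations.* Journal of the ACM, 1980. **27**: p. 384–392.
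14. Miltersen, P.B., N. Nisan, S. Safra and A. Wigderson, *On data structures and asymmetric communication complexity.* Journal of Computer and System Sciences, 1998. **57**: p. 37–49.
15. Minsky, M., *Computation: Finite and Infinite Machines.* 1967: Prentice-Hall.
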